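\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[total={6.2in,8.75in}]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\vect}{\mathrm{vec}\,}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal R}
\newcommand{\Abf}{{\bm A}}
\newcommand{\Bbf}{{\bm B}}
\newcommand{\Ebf}{{\bm E}}
\newcommand{\Ibf}{{\bm I}}
\newcommand{\Tbf}{{\bm T}}
\newcommand{\Ubf}{{\bm U}}
\newcommand{\Vbf}{{\bm V}}
\newcommand{\Xbf}{{\bm X}}
\newcommand{\Zbf}{{\bm Z}}
\newcommand{\Gam}{{\bm\Gamma}}
\newcommand{\gbf}{{\bm g}}
\newcommand{\ubf}{{\bm u}}
\newcommand{\vbf}{{\bm v}}
\newcommand{\ombf}{{\bm\omega}}
\newcommand{\thbf}{{\bm\theta}}

\title{Computational Limits of Tensor Regression\\ for Longitudinal Imaging Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
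Low rank tensor regression reduces the number of parameters for a $D$-way image of side $p$ from $p^D$ to the order of $p$. When the design is well behaved, polynomial time algorithms realize much of this saving and need about $p^{D/2}$ subjects. In this article, we show that intra-subject correlation can remove all of it. We study a Gaussian model in which the coefficient has rank one, every scan is white noise, and all covariances are known. With unlimited computation, the order of $p\log p$ subjects suffices to predict the change in a clinical score. We assume that sparse random equations, either of the learning with errors type or noiseless over some finite group, are hard below their spectral threshold. We then prove that, for every $D\ge2$, no polynomial time procedure with $p^{D-\epsilon}$ subjects improves, in the worst case, on predicting no change. Least squares on the vectorized image therefore has the optimal exponent. We also show that rank one cannot be told from rank $p^{D-1-\epsilon}$, even with unlimited data. For matrix covariates, a polynomial gap already follows from the standard sparse parity with noise assumption.
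\end{abstract}

\section{Introduction}

Many neuroimaging studies relate a clinical score to a brain scan, and repeat both measurements over several visits. A scan is a $D$-way array with about $p^D$ voxels, far more than the number of subjects. \citet{ZLZ13} addressed this by giving the regression coefficient a low rank CANDECOMP/PARAFAC (CP) decomposition. \citet{ZLZS14} combined that structure with the generalized estimating equations (GEE) of \citet{LZ86} to handle repeated visits. Their case for the tensor GEE rests on a comparison with vectorization: the number of unknowns is linear in $p$, so far fewer subjects should be needed. Their theory concerns the existence of a good root. It leaves open whether an algorithm can find that root, or obtain the promised saving in some other way.

Much has since been learned about well behaved designs. For matrices of bounded rank, nuclear norm regularization needs only the order of $p$ observations \citep{NW11,RYC19}. For $D\ge3$ and isotropic covariates, about $p^{D/2}$ observations suffice in polynomial time \citep{HWZ22,LZ24}. There is evidence that this exponent is optimal, from low degree polynomials \citep{LZ24} and, for tensor completion, from random constraint satisfaction \citep{BM16}. These results suggest that low rank always saves at least a square root, and that matrices pose no computational difficulty.

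Longitudinal designs need not be well behaved. Two scans of one subject are nearly identical, and their difference can vary much more in some directions than in others. Statistically this is harmless, since rank constrained least squares predicts well without any eigenvalue condition \citep{LRZZ21}. Its computational effect has mostly been studied for sparse regression. \citet{ZWJ14} and \citet{GVV24} gave reductions for estimators that must be sparse, and \citet{KKMR24} and \citet{BDT24} gave low degree evidence for arbitrary estimators. The work closest to ours is that of \citet{HK22}, who proved a low degree lower bound of order $p^D$ for detecting a planted solution of random polynomial equations of degree $D$. Their model can be read as a tensor regression whose unknown covariance depends on the signal. The bound covers a restricted class of tests, and the problem becomes easy once the covariance is revealed.

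In this article, we prove a lower bound of $p^{D-\epsilon}$ subjects for \emph{all} polynomial time procedures, with the covariance \emph{known}, under a hardness assumption on sparse random equations. The procedure may use any working correlation or penalty, and its prediction need not be low rank or even linear. The bound holds for every $D\ge2$, and ordinary least squares matches it. In the worst case over intra-subject correlations, the low rank structure thus gives a feasible method no polynomial advantage over vectorization. To our knowledge, no earlier reduction for this problem goes beyond the exponent $D/2$.

We make two further contributions. First, we show that selecting the rank is hard, up to essentially the largest possible factor. Second, we derive a polynomial gap for rank one matrix regression from sparse parity with noise, a standard cryptographic assumption. All three results come from one construction. It stores $p^{D-\epsilon}$ arbitrary signs as the values of public real linear functionals at a secret rank one tensor, and the functionals computationally hide the signs. Natural constructions of this kind in degree two are broken by semidefinite programming \citep{BHJKS19}. Ours is based on the double-or-nothing betting strategy.

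Section~\ref{sec:model} introduces the model and two benchmark estimators. Section~\ref{sec:theory} states the hardness conditions and the lower bounds, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Longitudinal Tensor Regression}
\label{sec:model}

\subsection{Notations and Preliminaries}

Throughout, the order $D\ge2$ and the number of visits $m\ge2$ are fixed. Tensors lie in $\mathbb R^{p\times\cdots\times p}$, with the entrywise inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. The \emph{rank} of a tensor is the least number of outer products $\ubf_1\circ\cdots\circ\ubf_D$ that sum to it. It never exceeds $p^{D-1}$. For a positive definite matrix $\Gam$ we write $\|\Bbf\|_\Gam^2=(\vect\Bbf)\trans\Gam\,\vect\Bbf$. The letter $C$ denotes constants that do not depend on the dimension or the sample size. Exponents such as $\epsilon$ are taken to be rational.

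Algorithms may be randomized, and they read real inputs to polynomially many bits. Every Gaussian law sampled in our reductions has covariance eigenvalues between two fixed powers of $p$. Its rounded version can therefore be generated with exponentially small error in total variation, and we suppress the rounding.

\subsection{Model}

For subject $i=1,\ldots,n$ and visit $j=1,\ldots,m$, we observe
\begin{equation}\label{eqn:model}
\Xbf_{ij}=\bar\Xbf_i+\Vbf_{ij},\qquad
Y_{ij}=\langle\Bbf,\Xbf_{ij}\rangle+\alpha_i+\varepsilon_{ij},
\end{equation}
where $\vect\bar\Xbf_i\sim N(0,\Ibf-\Gam)$, $\vect\Vbf_{ij}\sim N(0,\Gam)$, $\alpha_i\sim N(0,\tau^2)$ and $\varepsilon_{ij}\sim N(0,1)$ are independent. Here $\bar\Xbf_i$ is the stable part of the image and $\Vbf_{ij}$ is specific to the visit. Each scan has independent standard normal voxels and the errors are exchangeable, as in the simulations of \citet{ZLZS14}. The matrix $\Gam$ only determines how the scans of one subject are related.

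The goal is to predict progression. For a new subject $0$, let $\Zbf_0=(\Xbf_{02}-\Xbf_{01})/\sqrt2$. A \emph{procedure} receives $\Gam$, $\tau$, the training data and the scans $\Xbf_{01},\Xbf_{02}$, and returns a number $\hat f$. Its risk is
\[
\E\bigl(\hat f-\langle\Bbf,\Zbf_0\rangle\bigr)^2 .
\]
An estimator $\widehat\Bbf$ gives the procedure $\hat f=\langle\widehat\Bbf,\Zbf_0\rangle$, with risk $\E\|\widehat\Bbf-\Bbf\|_\Gam^2$. We write $\risk_p$ for the supremum of the risk over the parameters that satisfy the following conditions.

\begin{enumerate}
\item[(A1)] The tensor $\Bbf$ has rank one, and $\|\Bbf\|_\Gam=1$.
\item[(A2)] We have $p^{-10D}\Ibf\preceq\Gam\preceq\Ibf$ and $\tau^2\le p^{10D}$. Each row of $\Gam$ has at most $(\log p)^3$ nonzero entries.
\end{enumerate}

\noindent
Condition (A1) sets the within-subject signal to noise ratio to one. Predicting no change, $\hat f=0$, then has risk one. Condition (A2) makes the lower bounds stronger, by excluding exponentially ill conditioned designs and letting each voxel be correlated with only a few others.

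\subsection{Estimation}

Put $\Zbf_i=(\Xbf_{i2}-\Xbf_{i1})/\sqrt2$ and $\tilde Y_i=(Y_{i2}-Y_{i1})/\sqrt2$. These changes follow the ordinary tensor regression model
\begin{equation}\label{eqn:change}
\tilde Y_i=\langle\Bbf,\Zbf_i\rangle+\tilde\varepsilon_i,\qquad
\vect\Zbf_i\sim N(0,\Gam),\quad\tilde\varepsilon_i\sim N(0,1).
\end{equation}
Hence every lower bound for (\ref{eqn:model}) also holds for (\ref{eqn:change}). The next lemma records two benchmarks, both of a standard kind. See \citet{LRZZ21} for a matrix version of the first.

\begin{lemma}\label{lem:bench}
(i) Least squares over a suitable finite set of rank one tensors has $\risk_p\le Cp\log(np)/n$.
(ii) For $n>p^D+1$, ordinary least squares on the vectorized changes has $\risk_p=p^D/(n-p^D-1)$.
\end{lemma}

\noindent
The first estimator searches an exponentially large set. The second runs in polynomial time and ignores the tensor structure.

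\section{Theory}
\label{sec:theory}

If NP had efficient algorithms, a search of the kind in Lemma~\ref{lem:bench}(i) would be feasible. A lower bound for all polynomial time procedures therefore needs a hardness assumption. We state ours in Section~\ref{sec:conditions}, treat a general order in Section~\ref{sec:general}, and return to matrices in Section~\ref{sec:matrix}.

\subsection{Hardness Conditions}
\label{sec:conditions}

Let $G$ be a finite group. A \emph{secret} consists of independent uniform elements $s_d(t)\in G$, for $d=1,\ldots,2D$ and $t=1,\ldots,N$. A \emph{planted system} consists of $M$ equations $(t,b)$, drawn independently given the secret. In each, $t=(t_1,\ldots,t_{2D})$ is uniform on $\{1,\ldots,N\}^{2D}$ and
\begin{equation}\label{eqn:planted}
b=\eta\,s_1(t_1)\,s_2(t_2)\cdots s_{2D}(t_{2D}),
\end{equation}
with an independent noise element $\eta\in G$. In a \emph{null system}, each $b$ is instead uniform on $G$ and independent of everything else. The \emph{advantage} of a test is the absolute difference of its acceptance probabilities under the two laws. We call the problem \emph{hard} if no polynomial time test has advantage at least $(\log N)^{-3}$ for all large $N$. We consider three types of equations.

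\begin{enumerate}
\item[(a)] $G=\mathbb Z_q$, with $q$ even and polynomially bounded in $N$. The noise can be sampled in polynomial time and satisfies $|\eta|\le qN^{-2D}$. An example is $q=2N^{2D+1}$ with $\eta$ uniform on $\{-N,\ldots,N\}$.
\item[(b)] $G$ is a fixed group of even order, such as the alternating group $A_5$, and there is no noise.
\item[(c)] $G=\mathbb Z_2$, $D=2$, and $\eta=1$ with probability $N^{-2a}$, where $0<a<1/3$.
\end{enumerate}

\noindent
Each of our theorems uses one of the following two conditions.

\begin{enumerate}
\item[(H1)] For every $\epsilon\in(0,1)$, at least one problem of type (a) or (b) is hard with $M=\lfloor N^{D-\epsilon}\rfloor$.
\item[(H2)] For some $a\in(0,1/3)$, the problem of type (c) is hard with $M=\lfloor N^{1+a}\rfloor$.
\end{enumerate}

\noindent
Condition (H2) is the low noise sparse parity assumption, which goes back to \citet{Ale03} and is widely used in cryptography \citep{ABW10,DIJL23}. It follows from hardness for any one polynomially small noise rate and any one polynomially superlinear number of equations, because one can add noise and discard equations.

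Condition (H1) says that $N^D$, the threshold of spectral methods for constraints on $2D$ variables, is the true threshold for at least one problem in a large family. Type (a) is sparse learning with errors \citep{JLS24,BBTV25}, with coefficients equal to one where the usual formulation has random nonzero coefficients. Type (b) is a local generator in the sense of \citet{Gol00}. Gaussian elimination breaks it when $G$ has a nontrivial abelian quotient, which $A_5$ does not. These variants have been studied less than (H2), and we do not know how to derive (H1) from dense learning with errors.

The usual evidence for such thresholds applies. Call a set of equations closed if every unknown that occurs in it occurs at least twice. The expected number of closed sets of size $v\le N$ is at most
\[
\binom Mv\Bigl(\frac{ev}{2N}\Bigr)^{Dv}\le\bigl(CMv^{D-1}N^{-D}\bigr)^v .
\]
For $M\le N^{D-\epsilon}$, with probability tending to one there is none with $1\le v\le N^{\epsilon/D}$. Any $N^{\epsilon/D}$ of the values $b$ are then exactly independent and uniform. \citet{KMOW17} prove sum of squares lower bounds at the same threshold for refuting constraints with this kind of uniformity.

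\subsection{Lower Bounds for General Order}
\label{sec:general}

Our main result concerns prediction.

\begin{theorem}\label{thm:predict}
Assume (H1), fix $\epsilon\in(0,1)$, and let $n=\lfloor p^{D-\epsilon}\rfloor$. Every polynomial time procedure satisfies
\[
\limsup_{p\to\infty}\risk_p\ge1 .
\]
\end{theorem}

\noindent
No feasible procedure is guaranteed to explain even one percent of the within-subject signal. Together with Lemma~\ref{lem:bench}, the theorem identifies the exponent of $p$ in the required number of subjects. It is $1$ with unlimited computation and $D$ in polynomial time. A rank one tensor also has Tucker and tensor train ranks equal to one, so changing the tensor format does not help. When (H1) holds for type (b), the hard coefficient is a constant on a product set and zero elsewhere.

Beyond $p^D$ subjects, vectorization predicts well. One might still want a low rank fit for interpretation, or use an information criterion to decide whether one exists. Define
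\[
\mathcal E_R(\Bbf,\Gam)=\inf\bigl\{\|\Bbf-\Bbf'\|_\Gam^2:\ \mathrm{rank}(\Bbf')\le R\bigr\}.
\]

\begin{theorem}\label{thm:rank}
Assume (H1), fix $\epsilon\in(0,1)$, and let $R=\lfloor p^{D-1-\epsilon}\rfloor$.
\begin{enumerate}
\item[(i)] With $n=p^{2D-1}$, every polynomial time estimator whose output has rank at most $R$ satisfies $\limsup_{p\to\infty}\risk_p\ge1$.
\item[(ii)] Fix $\gamma\in(0,1/2)$. Suppose an algorithm is given $\Gam$ as in (A2) and a tensor $\Bbf$ with $\|\Bbf\|_\Gam=1$. In polynomial time, it cannot decide between
\[
\mathcal E_1(\Bbf,\Gam)\le\gamma\qquad\text{and}\qquad\mathcal E_R(\Bbf,\Gam)\ge1-\gamma
\]
with error probability at most $1/3$ on all such inputs, for all large $p$.
\end{enumerate}
\end{theorem}

\noindent
Part (i) covers any polynomial time solver of the tensor GEE, with any initialization and nearly any working rank. In part (ii) the algorithm knows the population parameters and can simulate as much data as it wishes, so the statement covers every feasible rank selector. The exponent $D-1$ is optimal, since every tensor has rank at most $p^{D-1}$.

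\subsection{Lower Bounds for Matrix Covariates}
\label{sec:matrix}

For matrices, a gap can be based on the more familiar condition (H2).

\begin{theorem}\label{thm:lpn}
Let $D=2$, assume (H2) with exponent $a$, and fix $\epsilon\in(0,a)$. The conclusion of Theorem~\ref{thm:predict} holds with $n=\lfloor p^{1+a-\epsilon}\rfloor$, and the conclusions of Theorem~\ref{thm:rank} hold with $R=\lfloor p^{a-\epsilon}\rfloor$.
\end{theorem}

\noindent
Thus no polynomial time method attains the guarantee of Lemma~\ref{lem:bench}(i), even for a rank one matrix and a known Gaussian design. For every $a<1/3$, the smallest closed sets have about $N^{1-a}$ equations and so contain many errors, which is the usual criterion for conjecturing hardness. If (H2) holds throughout this range, then $p^{4/3-\epsilon}$ subjects are not enough.

\section{Discussions}
\label{sec:discussion}

We have shown that, under (H1), the parameter count of a tensor model says nothing about the worst case sample size of a feasible method. A guarantee that beats vectorization by a power of $p$ must restrict the design. Restricting the distribution of each scan is not enough, because the scans in our instances are white noise.

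The instances are constructed, and we do not claim that clinical images resemble them. Their intra-subject correlations tend to one, so they fall outside the eigenvalue condition that \citet{ZLZS14} place on the response correlation. The exponent $10D$ in (A2) has not been optimized. Some ill conditioning is necessary, since convex methods succeed for well conditioned matrix designs \citep{RYC19}.

Our reductions add only polynomial running time, so stronger versions of (H1) give lower bounds for subexponential procedures. The best known tradeoff between time and the number of constraints on $2D$ variables \citep{RRS17} has the same exponents as the one that \citet{HK22} found for real equations of degree $D$. It remains open whether the exponent $D$ can be reached from parity with noise, or from worst case lattice problems.

\newpage
\section*{Appendix: Technical Proofs}

\noindent\textbf{Outline of the proofs}

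\noindent
A constraint on $D$ unknowns is a linear function of a rank one tensor of order $D$. This observation underlies the reductions of \citet{DLS13} and \citet{BM16}, and it leads to the exponent $D/2$. We instead cut an equation in $2D$ unknowns into two halves and subtract them. The result is again linear in a rank one tensor of order $D$, and nearly $N^D$ such equations can be published safely.

The difficulty is that the value of this linear function cannot be prescribed. It is zero for a true equation, and a symmetric random number for an equation that we have falsified. We treat this as a fair bet, where an observer cannot tell whether the bet was placed. A gambler who doubles the stake after each loss and stops at the first win gains exactly one, as in $-1-2+4=1$. With high probability, logarithmically many rounds suffice for all $M$ gamblers. Each round uses a new secret, so the hybrid argument of \citet{GM84} hides all the decisions.

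Lemma~\ref{lem:net} is a covering bound. Lemma~\ref{lem:bet} describes one bet and Lemma~\ref{lem:double} the strategy. Lemma~\ref{lem:encode} combines them, and Lemma~\ref{lem:simulate} turns the result into longitudinal data. We borrow two further devices: the trigonometric embedding of equations modulo $q$, used for tensor completion by \citet{BBTV25}, and the storage of sparse errors in low rank matrices, due to \citet{JLS21}.

\begin{lemma}\label{lem:net}
Let $\Tbf$ be a $K\times p^D$ matrix and $0<\rho\le1/2$. The set of unit vectors of the form $\Tbf\vect\Bbf$ with $\mathrm{rank}(\Bbf)\le R$ contains a $\rho$-net $\mathcal N$ of itself with $\log|\mathcal N|\le CRp\log(K/\rho)$.
\end{lemma}

\begin{proof}
Each coordinate of $\Tbf\vect\Bbf$ is a polynomial of degree at most $D$ in the $\ell=RDp$ factor entries. Subtract from it each multiple of $\rho/\sqrt K$ in $[-1,1]$. This gives $Q\le3K^{3/2}/\rho$ polynomials. By Warren's theorem, in the form of \citet[Corollary 2.1]{GJ95}, their signs form at most $(8eDQ/\ell)^\ell$ vectors in $\{-,0,+\}^Q$ when $Q\ge\ell$. When $Q<\ell$ there are at most $3^\ell$. Two unit vectors with the same signs are within distance $\rho$, so it suffices to pick one from each nonempty class.
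\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Part (ii) is the formula for the mean of an inverse Wishart matrix.

For (i), apply Lemma~\ref{lem:net} with $\Tbf=\Gam^{1/2}$, $R=1$ and $\rho=n^{-1/2}/2$, and regard $\mathcal N$ as a set of tensors. Let $\widehat\Bbf\in\mathcal N$ minimize
\[
F(\Bbf')=\sum_{i=1}^n\bigl\{(\tilde Y_i-\langle\Bbf',\Zbf_i\rangle)^2-\tilde\varepsilon_i^2\bigr\}.
\]
Gaussian integration gives $\E e^{-F(\Bbf')/4}=(1+\|\Bbf'-\Bbf\|_\Gam^2/4)^{-n/2}$. Dividing by the right side, summing over $\mathcal N$ and using Jensen's inequality, we obtain
\[
\frac n2\,\E\log\bigl(1+\|\widehat\Bbf-\Bbf\|_\Gam^2/4\bigr)
\le\log|\mathcal N|+\frac14\E F(\widehat\Bbf)
\le\log|\mathcal N|+\frac{n\rho^2}4 .
\]
The claim follows because $\|\widehat\Bbf-\Bbf\|_\Gam\le2$ and $\log(1+x)\ge x/2$ on $[0,1]$.
\end{proof}

From now on, fix a problem of type (a), (b) or (c) with $M=\lfloor N^\nu\rfloor$ and $1<\nu<D$. In type (c), $\nu=1+a$. All statements are for large $N$, and we put
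\[
H=\lceil D\log_2N\rceil,\qquad L=128H,\qquad J=L(2H+1),\qquad\delta=N^{-D}\log N .
\]

We choose $\iota\in G$, a function $\phi:G\to[-1,1]$, and a map $\chi:G\to[-1,1]^w$ with $w$ constant. In type (a), let
\[
\iota=q/2,\qquad\phi(g)=\cos(2\pi g/q),\qquad\chi(g)=\bigl(\cos(2\pi g/q),\sin(2\pi g/q)\bigr).
\]
In types (b) and (c), let $\iota$ have order two, let $\phi$ take the two values $\pm1$ on each pair $\{g,\iota g\}$, and let $\chi(g)$ be the indicator vector of $g$. In all cases $\phi(\iota g)=-\phi(g)$. For uniform $g$, the variable $\phi(g)$ is therefore symmetric, and its second moment is at least $1/2$.

For a secret $s$, let $\ubf_d(s)\in\mathbb R^{2wN}$ stack the vectors $\chi(s_d(t))$, $t\le N$, followed by $\chi(s_{D+d}(t))$, $t\le N$. Put $\Ubf(s)=\ubf_1(s)\circ\cdots\circ\ubf_D(s)$.

\begin{lemma}\label{lem:bet}
From an index tuple $t$ and an element $c\in G$, one can compute in polynomial time a tensor $\Abf(t,c)$ with the following properties. Its entries lie in $[-1,1]$. It is supported on two blocks of $w^D$ entries, one located by each half of $t$. If $(t,b)$ satisfies (\ref{eqn:planted}), $z\in\{0,1\}$ and $x=s_1(t_1)\cdots s_D(t_D)$, then
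\begin{equation}\label{eqn:bet}
\langle\Abf(t,\iota^zb),\Ubf(s)\rangle
=z\,\phi(x)+\tfrac12(-1)^z\{\phi(x)-\phi(\eta x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Both $\phi(g_1\cdots g_D)$ and $\phi\{c(g_1\cdots g_D)^{-1}\}$ are multilinear forms in $\chi(g_1),\ldots,\chi(g_D)$, with coefficients in $[-1,1]$. In type (a) this follows from the addition formulas. In types (b) and (c) the coefficients are the values of the two functions.

Let $y=s_{D+1}(t_{D+1})\cdots s_{2D}(t_{2D})$. Place $1/2$ times the first array of coefficients and $-1/2$ times the second in the two blocks. This gives
\[
\langle\Abf(t,c),\Ubf(s)\rangle=\tfrac12\{\phi(x)-\phi(cy^{-1})\}.
\]
Since $b=\eta xy$, the choice $c=\iota^zb$ yields $\phi(cy^{-1})=(-1)^z\phi(\eta x)$, and (\ref{eqn:bet}) follows.
\end{proof}

The next lemma is a version of the doubling strategy that also allows the fractional outcomes of type (a).

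\begin{lemma}\label{lem:double}
Let $\xi_{lh}$, for $1\le l\le L$ and $-H\le h\le H$, be independent symmetric variables in $[-1,1]$ with $\E\xi_{lh}^2\ge1/2$. Starting from $r_0\in\{-1,1\}$, define
\begin{equation}\label{eqn:strategy}
z_{lh}=1\{2^h\le|r_{l-1}|<2^{h+1}\},\qquad
r_l=r_{l-1}-\sum_{h=-H}^H2^hz_{lh}\xi_{lh}.
\end{equation}
Then $P(|r_L|\ge2^{-H})\le2^{-H}$.
\end{lemma}

\begin{proof}
Call round $l$ active if $|r_{l-1}|\in[2^{-H},2^{H+1})$. Once a round is inactive, the process stays constant. In an active round exactly one $z_{lh}$ equals one, and
\[
|r_l|=|r_{l-1}|(1-\lambda\xi),\qquad
\lambda=2^h/|r_{l-1}|\in(1/2,1],\qquad\xi=\mathrm{sign}(r_{l-1})\xi_{lh}.
\]
Given the past, $\xi$ is symmetric. Hence $\E|r_L|=1$, and $P(|r_L|\ge2^{H+1})\le2^{-H-1}$.

The inequality $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$ shows that $\sqrt{1-\lambda\xi}$ has conditional mean at most $1-1/64$. By induction,
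\[
\E\bigl[\,|r_L|^{1/2}\,1\{\text{all rounds are active}\}\bigr]\le(1-1/64)^L\le e^{-2H}.
\]
If $|r_L|\in[2^{-H},2^{H+1})$, then all rounds were active. By Markov's inequality, this event has probability at most $2^{H/2}e^{-2H}\le2^{-H-1}$.
\end{proof}

We now come to the main construction.

\begin{lemma}\label{lem:encode}
There are an integer $p$ with $N\le p\le CN\log^2N$, and two laws $P_0,P_1$ for a uniform vector $\ombf\in\{-1,1\}^M$ together with tensors $\Abf_1,\ldots,\Abf_M$ of side $p$, such that the following hold.
\begin{enumerate}
\item[(i)] Under both laws, $\|\Abf_k\|_F\le p^{2D}/2$, and $\langle\Abf_k,\Ebf_{k'}\rangle=1\{k=k'\}$ for fixed orthonormal tensors $\Ebf_1,\ldots,\Ebf_M$. With probability $1-o(1)$, each row of $\sum_k(\vect\Abf_k)(\vect\Abf_k)\trans$ has at most $C\log^2N$ nonzero entries.
\item[(ii)] Under $P_0$, the vector $\ombf$ is independent of $(\Abf_1,\ldots,\Abf_M)$.
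\item[(iii)] Under $P_1$, with probability $1-o(1)$, there is a rank one tensor $\Ubf$ with
\[
\|\Ubf\|_F\le p^{2D},\qquad\max_{k\le M}|\langle\Abf_k,\Ubf\rangle-\omega_k|\le C\delta .
\]
\item[(iv)] A polynomial time test of $P_0$ against $P_1$ with advantage $\beta$, which may use both $\ombf$ and the $\Abf_k$, gives a polynomial time test of planted against null systems with advantage $\beta/J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Draw $\ombf$ uniformly. For each of the $J$ pairs $(l,h)$, independently draw a secret $s^{lh}$ and a planted system $(t_k^{lh},b_k^{lh})_{k\le M}$. Let $\xi^k_{lh}$ be the value $\phi(x)$ of Lemma~\ref{lem:bet} for its $k$th equation. For fixed $k$, the elements $x$ of the different systems are uniform and independent, and they are independent of $\ombf$. Thus Lemma~\ref{lem:double} applies to $(\xi^k_{lh})_{l,h}$. Run (\ref{eqn:strategy}) from $r_0^k=\omega_k$ to obtain $z^k_{lh}$ and $r_l^k$, and set
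\[
c_k^{lh}=\iota^{z^k_{lh}}\,b_k^{lh}.
\]

Let $p=(2wJ+1)N$. Divide each mode into $J$ segments of length $2wN$, indexed by $(l,h)$, and a last segment of length $N$. Let $\ubf_d$ equal $\ubf_d(s^{lh})$ on segment $(l,h)$ and zero on the last segment. The rank one tensor $\Ubf=\ubf_1\circ\cdots\circ\ubf_D$ has $\Ubf(s^{lh})$ as its diagonal block $(l,h)$. Since $M\le N^D$, we can let $\Ebf_1,\ldots,\Ebf_M$ be the indicators of distinct entries in the last diagonal block. Define
\begin{equation}\label{eqn:Ak}
\Abf_k=\Ebf_k+\sum_{l,h}2^h\Abf(t_k^{lh},c_k^{lh}),
\end{equation}
where the term $(l,h)$ is placed in the diagonal block $(l,h)$. This defines $P_1$. The law $P_0$ is given by (\ref{eqn:Ak}) with all systems $(t_k^{lh},c_k^{lh})_{k\le M}$ replaced by independent null systems. Property (ii) is immediate.

\emph{Property (i).} Each $\Abf_k$ has at most $CJ$ nonzero entries, of size at most $2^H\le2N^D$. This gives the norm bound, and the identity for $\langle\Abf_k,\Ebf_{k'}\rangle$ holds by construction. For a fixed integer $v$, the probability that $v$ equations of one system share their first half or their second half of indices is at most $2JN^D(M/N^D)^v$. This is $o(1)$ when $v$ is a large constant. Otherwise each entry belongs to the support of fewer than $v$ of the $\Abf_k$, which gives the bound on the rows.

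\emph{Property (iv).} Order the pairs $(l,h)$ lexicographically. For $0\le u\le J$, let $Q_u$ be the law obtained when the first $u$ systems are generated as under $P_1$ and the others are null. Then $Q_0=P_0$ and $Q_J=P_1$. By (\ref{eqn:strategy}), the bits $z^k_{lh}$ depend only on $\ombf$ and on the secrets and indices of rounds before $l$.

Given a challenge system $(t_k,b_k)_{k\le M}$, choose $u$ uniformly from $\{1,\ldots,J\}$. Generate $\ombf$ and the first $u-1$ systems together with their secrets, and compute from them the bits $z_k$ for system $u$. Use $(t_k,\iota^{z_k}b_k)_{k\le M}$ as system $u$, and make all later systems null. Form (\ref{eqn:Ak}) and run the given test.

If the challenge is planted, the input of the test has law $Q_u$. If it is null, the elements $\iota^{z_k}b_k$ are uniform and independent of everything else, so the input has law $Q_{u-1}$. Averaging over $u$ gives a telescoping sum, and the advantage is $\beta/J$.

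\emph{Property (iii) for types (a) and (b).} By Lemma~\ref{lem:double} and a union bound,
\begin{equation}\label{eqn:allwin}
|r_L^k|<2^{-H}\quad\text{for all }k\le M,
\end{equation}
except with probability $M2^{-H}=o(1)$. The last term in (\ref{eqn:bet}) has absolute value at most $\pi N^{-2D}$ in type (a), and vanishes in type (b). Since $\sum_{l,h}2^hz^k_{lh}\xi^k_{lh}=\omega_k-r_L^k$, we get
\[
|\langle\Abf_k,\Ubf\rangle-\omega_k|\le2^{-H}+L2^{H+1}\pi N^{-2D}\le C\delta .
\]
The entries of $\Ubf$ lie in $[-1,1]$, so $\|\Ubf\|_F\le p^{D/2}$.

\emph{Property (iii) for type (c).} Here $D=2$, and we enlarge the construction to absorb the noise. Each $r_l^k$ is an integer, so (\ref{eqn:allwin}) implies $r_L^k=0$. On that event, the discrepancy $\Delta_k=\omega_k-\langle\Abf_k,\Ubf\rangle$ vanishes unless one of the $J$ equations numbered $k$ is noisy. In any case $|\Delta_k|\le1+L2^{H+1}\le N^3$.

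Let $S=\lceil N^a\rceil$. Divide $\{1,\ldots,M\}$ into $\lceil M/S^2\rceil$ consecutive groups of at most $S^2$ indices. Arrange the discrepancies of each group in an $S\times S$ matrix, in a fixed order and padded with zeros. The number of noisy equations belonging to a group is binomial, with mean at most $JS^2N^{-2a}\le4J$. By Chernoff's bound, all these numbers are at most $8J$, except with probability $Me^{-4J/3}=o(1)$. Each discrepancy matrix then has at most $8J$ nonzero entries. It is thus a sum of $8J$ outer products, whose first factors have entries bounded by $N^3$ and whose second factors have entries bounded by one.

For each group, append $8J$ segments of length $S$ to both modes, and extend $\ubf_1$ and $\ubf_2$ by these factors. Extend $\Abf_k$ by putting a one at the position of $k$ in each of the $8J$ new diagonal blocks of its group. This adds exactly $\Delta_k$ to $\langle\Abf_k,\Ubf\rangle$, which now equals $\omega_k$.

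The side grows by at most $8J(M/S+S)\le16JN$, and $\|\Ubf\|_F\le pN^3\le p^4$. The new entries of $\Abf_k$ are deterministic, number $8J$, and are disjoint for different $k$. We add them under $P_0$ and every $Q_u$ as well, so (i), (ii) and (iv) remain valid.
\end{proof}

Given $\ombf$ and $\Abf_1,\ldots,\Abf_M$, let $\Tbf$ be the $M\times p^D$ matrix with rows $M^{-1/2}p^{-2D}(\vect\Abf_k)\trans$. Put
\[
\Gam=\Tbf\trans\Tbf+p^{-10D}\Ibf,\qquad\tau^2=p^{10D},\qquad\thbf=M^{-1/2}\ombf .
\]
By Lemma~\ref{lem:encode}(i), the operator norm of $\Tbf$ is at most $1/2$, and (A2) holds with probability $1-o(1)$ under both laws. We generate \emph{synthetic data} by drawing $\bar\Xbf_i,\alpha_i,\varepsilon_{ij}$ as in (\ref{eqn:model}), drawing independent standard normal vectors $\gbf_{ij}$ and $\gbf'_{ij}$, and setting
\[
\vect\Vbf_{ij}=\Tbf\trans\gbf_{ij}+p^{-5D}\gbf'_{ij},\qquad
\Xbf_{ij}=\bar\Xbf_i+\Vbf_{ij},\qquad
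Y_{ij}=\thbf\trans\gbf_{ij}+\alpha_i+\varepsilon_{ij}.
\]
The scans of subject $0$ are generated in the same way. None of this requires $\Ubf$.

\begin{lemma}\label{lem:simulate}
Under $P_1$, with probability $1-o(1)$, there is a tensor $\Bbf$ satisfying (A1) with
\begin{equation}\label{eqn:close}
\|\Tbf\vect\Bbf-\thbf\|^2+p^{-10D}\|\Bbf\|_F^2\le C\delta^2 .
\end{equation}
Fix such a realization and let $n\le p^{2D-1}$. Replacing the synthetic responses by those of (\ref{eqn:model}) changes the joint law of the data and of all $\gbf_{ij},\gbf'_{ij},\bar\Xbf_i$ by $o(1)$ in total variation, uniformly over the realization.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:encode}(iii) and $p^{-D}\le\delta$, the tensor $p^{2D}\Ubf$ satisfies (\ref{eqn:close}). Since $\|\thbf\|=1$, its $\Gam$-norm is $1+O(\delta)$. Dividing by this norm gives $\Bbf$.

Condition on all $\gbf_{ij},\gbf'_{ij},\bar\Xbf_i$. In both models, the responses of subject $i$ are Gaussian with covariance $\bm\Omega=\Ibf+\tau^2\mathbf 1\mathbf 1\trans$. At visit $j$, the two means differ by
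\[
\langle\Bbf,\bar\Xbf_i\rangle
+(\Tbf\vect\Bbf-\thbf)\trans\gbf_{ij}
+p^{-5D}(\vect\Bbf)\trans\gbf'_{ij}.
\]
The first term does not depend on $j$. Moreover, $\mathbf 1\trans\bm\Omega^{-1}\mathbf 1\le\tau^{-2}$ and $\bm\Omega^{-1}\preceq\Ibf$. By (\ref{eqn:close}), the expected Kullback--Leibler divergence per subject is at most $\tau^{-2}\|\Bbf\|_F^2+Cm\delta^2\le C\delta^2$. Since $p\le CN\log^2N$, we have $n\delta^2=o(1)$, and Pinsker's inequality completes the proof.
\end{proof}

In the remaining proofs, the fixed problem is assumed hard. Since $J=O(\log^2N)$, Lemma~\ref{lem:encode}(iv) then excludes any polynomial time test of $P_0$ against $P_1$ whose advantage is bounded away from zero for all large $N$. We derive the conclusion of Theorem~\ref{thm:predict} for $n=\lfloor p^{\nu'}\rfloor$, and those of Theorem~\ref{thm:rank} for $R=\lfloor p^{\nu'-1}\rfloor$, whenever $1<\nu'<\nu$. Under (H1), we take $\nu=D-\epsilon/2$ and $\nu'=D-\epsilon$.

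\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:predict}}

\begin{proof}
Suppose that a polynomial time procedure has $\risk_p\le1-\gamma$ for some $\gamma\in(0,1)$ and all large $p$. Run it on the synthetic data, and put
\[
\mu=\thbf\trans(\gbf_{02}-\gbf_{01})/\sqrt2\sim N(0,1).
\]
Let $[x]$ denote $x$ clipped to $[-K,K]$, where the constant $K$ is chosen so that $\E(\mu-[\mu])^2\le(\gamma/4)^2$. Our test knows $\ombf$, so it can compute $W=([\hat f]-[\mu])^2$. It accepts with probability $W/(4K^2)$.

Under $P_1$, fix a realization for which (A2) and (\ref{eqn:close}) hold. Then $\E(\mu-\langle\Bbf,\Zbf_0\rangle)^2\le C\delta^2$. Clipping is a contraction and $W$ is bounded, so Lemma~\ref{lem:simulate} and the assumed risk bound give a conditional mean of $W$ of at most $1-\gamma+o(1)$. The other realizations have probability $o(1)$. Hence
\begin{equation}\label{eqn:P1}
\E_1W\le1-\gamma+o(1).
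\end{equation}

Under $P_0$, reveal to the procedure all $\Abf_k,\gbf_{ij},\gbf'_{ij},\bar\Xbf_i$ and $\alpha_i$. The posterior law of $\ombf$ then depends only on $\mathcal D=(\gbf_{ij},Y_{ij}-\alpha_i)_{1\le i\le n,\,j\le m}$. Write $\bar\ombf=\E_0(\ombf\mid\mathcal D)$, and let $I$ denote mutual information. We have
\[
\frac12\E_0\|\bar\ombf\|^2\le\sum_{k=1}^MI(\omega_k;\mathcal D)\le I(\ombf;\mathcal D)\le\frac{nm}2\log2 .
\]
The first step is Pinsker's inequality, and the second uses the independence of the $\omega_k$. The third holds because the $\gbf_{ij}$ are independent of $\ombf$, while each $Y_{ij}-\alpha_i$ has variance two and contains independent standard normal noise.

The conditional mean of $\mu$ given everything revealed is $\bar\ombf\trans(\gbf_{02}-\gbf_{01})/\sqrt{2M}$. Its second moment is at most $nm/M=o(1)$. Therefore $\E_0([\hat f]-\mu)^2\ge1-o(1)$, and the triangle inequality gives
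\[
\E_0W\ge\{1-\gamma/4-o(1)\}^2\ge1-\gamma/2-o(1).
\]
With (\ref{eqn:P1}), the advantage is at least $\gamma/(8K^2)-o(1)$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rank}}

\begin{proof}
We first show that under $P_0$, with probability $1-o(1)$,
\begin{equation}\label{eqn:far}
\inf_{\mathrm{rank}(\Bbf')\le R}\|\thbf-\Tbf\vect\Bbf'\|^2\ge1-o(1).
\end{equation}
Condition on $\Tbf$, and take the net of Lemma~\ref{lem:net} with $\rho=1/\log M$. For each $\vbf\in\mathcal N$, Hoeffding's inequality gives $P_0(\thbf\trans\vbf>\rho\mid\Tbf)\le e^{-M\rho^2/2}$. Also $\log|\mathcal N|\le Cp^{\nu'}\log M=o(M\rho^2)$. With probability $1-o(1)$, every unit vector $\vbf=\Tbf\vect\Bbf'$ with $\mathrm{rank}(\Bbf')\le R$ thus has $\thbf\trans\vbf\le2\rho$. Then $\|\thbf-\lambda\vbf\|^2\ge1-4\rho^2$ for all $\lambda\ge0$, which proves (\ref{eqn:far}).

For (i), suppose that the estimator has $\risk_p\le1-\gamma$ for some $\gamma>0$ and all large $p$. Run it on the synthetic data, and accept with probability $W=\min\{1,\|\thbf-\Tbf\vect\widehat\Bbf\|^2\}$. By (\ref{eqn:far}), $\E_0W\ge1-o(1)$. Under $P_1$, inequality (\ref{eqn:close}) gives
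\[
\|\thbf-\Tbf\vect\widehat\Bbf\|\le\|\widehat\Bbf-\Bbf\|_\Gam+C\delta .
\]
Lemma~\ref{lem:simulate} then yields $\E_1W\le1-\gamma+o(1)$, a contradiction.

For (ii), let $\Bbf^\circ=p^{2D}\sum_k\omega_k\Ebf_k$, which the test can compute. By Lemma~\ref{lem:encode}(i), $\Tbf\vect\Bbf^\circ=\thbf$ and $\|\Bbf^\circ\|_\Gam^2=1+p^{-6D}M=1+o(1)$. Give the algorithm $\Gam$ and $\Bbf^\circ/\|\Bbf^\circ\|_\Gam$.

Under $P_1$, inequality (\ref{eqn:close}) shows that $\|\Bbf^\circ-\Bbf\|_\Gam=o(1)$, so $\mathcal E_1=o(1)$ with probability $1-o(1)$. Under $P_0$, we have $\|\Bbf^\circ-\Bbf'\|_\Gam\ge\|\thbf-\Tbf\vect\Bbf'\|$ for every $\Bbf'$, so (\ref{eqn:far}) gives $\mathcal E_R\ge1-o(1)$ with probability $1-o(1)$. The algorithm would therefore have advantage at least $1/3-o(1)$, again a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lpn}}

\begin{proof}
The two preceding proofs use the equations only through Lemma~\ref{lem:encode}, which covers type (c). Apply them with $D=2$, $\nu=1+a$ and $\nu'=1+a-\epsilon$.
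\end{proof}

\end{document}
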